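# Pricing Private Data against Nonlinear and Adaptive Arbitrage

Claude

*Autonomous unpublished manuscript*

## Abstract

Markets for private data sell noisy query answers at prices that depend on the variance of the noise. Zheng, Cao and Yoshikawa proved that prices under personalized differential privacy are arbitrage free when the variance $v$, as a function of the privacy parameter, satisfies $vv''\le 2(v')^2$ and four structural conditions. Their guarantee covers only buyers who take a fixed linear combination of the answers. We remove this restriction for all mechanisms that add log-concave noise, allowing the buyer to choose queries adaptively and to use any estimator. First, we prove a sharp lower bound on the error of such a buyer. Second, we show that a continuous pricing function of the usual form resists every buyer under every log-concave mechanism if and only if it is nondecreasing and subadditive in the inverse standard deviation. Third, we show that replacing the constant $2$ by $3/2$ gives this stronger guarantee, and that no larger constant does. With the constant $2$, the worst-case saving from $m$ purchases is exactly a factor of $m$. These results concern real-valued histograms. Finally, we extend the error bound to finite databases, with explicit correction terms.

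## 1 Introduction

### 1.1 Background

In a market for private data, a broker answers queries with random noise, charges the buyers, and compensates the data owners for their privacy losses. Accurate answers cost more than noisy ones. A buyer may therefore try to assemble an accurate answer from several cheap ones. Prices are *arbitrage free* if this never saves money.

Li et al. [2] developed the theory of such prices for linear queries. Zheng, Cao and Yoshikawa [1] extended it to personalized privacy losses, where the price may have no closed form. Their main theorem [1, Theorem 2] certifies arbitrage freeness from five properties of the *utility function*, which maps privacy losses to the variance $v$ of an answer. The decisive property is $vv''\le2(v')^2$. They also introduced *partial* arbitrage freeness, in which only a range of variances is on sale.

### 1.2 Gaps and Challenges

Both works assume that the buyer fixes her purchases in advance and combines the answers linearly. Li et al. noted that nonlinear estimators can do better when the noise is not Gaussian, and left them outside their theory [2, Sec. 3.2]. The gap already matters for the Laplace mechanism.

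**Example 1.** Use Laplace noise and pay each owner the square of her privacy loss. For a fixed linear query, the price is then proportional to $1/v$. This price is certified by [2, Theorem 15], and on every range by [1, Corollary 3].

The median of three standard Laplace variables, each of variance $2$, has density $\frac32e^{-2|z|}-\frac34e^{-3|z|}$ and variance $23/36$. So the median of three answers of variance $v$ has variance $23v/72$. The posted price of this accuracy is $72/23>3$ times the price of one answer.

Excluding all such attacks raises three difficulties.

First, the variances of the answers no longer determine the accuracy of their best combination. From $m$ answers of variance $v$, a buyer obtains $v/m$ under Gaussian noise but $v/m^2$ under one-sided exponential noise.

Second, arbitrage freeness is an exact inequality. A useful lower bound on the buyer's error must be tight even for a single purchase. The Cramér–Rao bound loses a factor of two for one Laplace answer, and it does not apply to densities with jumps.

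Third, a buyer can choose each query after seeing the earlier answers. The shape of the noise may depend on the query, so she can also choose that shape adaptively.

### 1.3 Contribution

We call a pricing function *strongly arbitrage free* if it resists adaptive buyers with arbitrary, possibly biased, estimators.

First, we prove that under log-concave noise, inverse standard deviations at most add up (Theorem 1). No symmetry or smoothness is assumed, and exponential noise gives equality.

Second, we characterize the prices that are strongly arbitrage free under all log-concave mechanisms. We do so on the full range of variances (Theorem 2) and on partial ranges (Theorem 5).

Third, we determine what the five properties of [1] guarantee against unrestricted buyers under log-concave noise. With $vv''\le\frac32(v')^2$ there is no arbitrage. With $vv''\le c(v')^2$ and $c>3/2$, a buyer making $m$ purchases saves a factor of at most $\lceil m^{2c-3}\rceil$, and the factor $m^{2c-3}$ can be approached (Theorems 3 and 4). The Laplace mechanism has $c=3/2$. Thus the UniformTrading protocol of [1] obtains the stronger guarantee with no change to its prices or compensation functions.

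The exact results measure the buyer's error over real-valued histograms. Theorem 6 treats finite databases, where some correction is unavoidable.

Sec. 2 defines the market. Sec. 3 states the theorems and Sec. 4 applies them to trading protocols. Sec. 5 discusses earlier work and Sec. 6 concludes. The proofs of the theorems are in Appendix A.

## 2 Problem Formulation

### 2.1 Preliminaries

**Database and linear query:** Each of $n$ owners contributes a value in $[d]$, where $d\ge2$. The database $D$ is summarized by its histogram $\mathbf x$. A linear query $\mathbf q\in\mathbb R^d$ has answer $\langle\mathbf q,\mathbf x\rangle$ and sensitivity $\Delta\mathbf q=\max_lq_l-\min_lq_l$.

As in [1], queries are measured by a nonzero seminorm $\lambda$, for example $\lambda=\Delta$. Answers to queries with $\lambda(\mathbf q)=0$ are public. Except in Sec. 3.3, the histogram ranges over the affine space
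$$\mathcal X=\mathbf x^0+\{\mathbf w\in\mathbb R^d:\langle\mathbf q,\mathbf w\rangle=0\text{ whenever }\lambda(\mathbf q)=0\},$$
where $\mathbf x^0$ is fixed. For $\lambda=\Delta$, this is the set of real vectors with a given total. Linear attacks work equally well at every point of $\mathcal X$.

**Privacy:** A mechanism satisfies $[\epsilon_1,\dots,\epsilon_n]$-personalized differential privacy (PDP) [5] if changing the value of owner $i$ multiplies the probability of any set of outputs by at most $e^{\epsilon_i}$. Adding Laplace noise of scale $\Delta\mathbf q/\theta$ gives $[\theta,\dots,\theta]$-PDP [6]. Adding further independent noise preserves this guarantee.

**Definition 1 (Log-Concave Mechanism).** A mechanism is log-concave if it answers each query $Q=(\mathbf q,v)$ by $\langle\mathbf q,\mathbf x\rangle+Z$, where $Z$ is fresh noise with mean $0$, variance $v$ and a log-concave density. The density may depend on $Q$ in any measurable way, but not on the data.

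Laplace, Gaussian, logistic, uniform and centered exponential noise all qualify, as do independent sums of them.

### 2.2 Market Setup

**The broker:** The *level* of a query $(\mathbf q,v)$ is
$$s=\lambda(\mathbf q)/\sqrt v .$$
The broker sells the queries whose level lies in an interval $I\subseteq(0,\infty)$, at prices $\Pi(\mathbf q,v)\ge0$. Unless stated otherwise, $I=(0,\infty)$.

**Data owners:** Owner $i$ receives $\mu_i(\epsilon_i)$ for a privacy loss $\epsilon_i$. Each compensation function $\mu_i:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. The *cost-based price* of a query, used in [1], is the total $\sum_i\mu_i(\epsilon_i)$ for the losses incurred in answering it.

**Data buyers:** A *strategy* buys queries one at a time, stops after finitely many purchases, and outputs a number $T$. Every decision may depend measurably on the earlier answers and on a private random seed. The *error* of the strategy for $\mathbf q$ is
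$$\sup_{\mathbf x\in\mathcal X}\ \mathbb E_{\mathbf x}\big(T-\langle\mathbf q,\mathbf x\rangle\big)^2 .$$
It has *cost at most $C$* if, for every $\mathbf x$, its total payment is at most $C$ almost surely. Bounds on the number of purchases or on the sum of their levels are understood in the same way.

**Definition 2 (Strong Arbitrage Freeness).** A pricing function $\Pi$ is strongly arbitrage free under a mechanism if the following holds for every query $(\mathbf q,v)$ on sale. Whenever a strategy has cost at most $C$ and error at most $v$ for $\mathbf q$, we have $\Pi(\mathbf q,v)\le C$.

Arbitrage freeness in [1, 2] asks this only of strategies that buy a fixed list $(\mathbf q_j,v_j)$ and output $\sum_ja_jY_j$, where the $Y_j$ are the answers and $\sum_ja_j\mathbf q_j=\mathbf q$. Their error is $\sum_ja_j^2v_j$.

## 3 Strongly Arbitrage-Free Pricing

### 3.1 Method for Ensuring Strong Arbitrage Freeness

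**Existing techniques:** The proofs in [1, 2] use the Cauchy–Schwarz inequality. It shows that a linear combination of answers of levels $s_1,\dots,s_m$ has level at most $(\sum_js_j^2)^{1/2}$. Prices that are nondecreasing and subadditive in $s^2$ therefore resist linear attacks. By Example 1, this bound fails for other estimators.

**Our approach:** We find the bound that replaces it, derive the matching condition on prices, and express that condition through the utility function.

**1. Bounding the buyer's accuracy.**

**Theorem 1.** *Let the mechanism be log-concave and let $\lambda(\mathbf q)>0$. If the levels bought by a strategy sum to at most $B$, then its error for $\mathbf q$ is at least $\lambda^2(\mathbf q)/B^2$, read as $\infty$ when $B=0$.*

*Under centered exponential noise, equality is attained for any prescribed levels $s_1,\dots,s_m$ with sum $B$.*

**Remark 1 (Intuition behind Theorem 1).** Give the unknown answer a log-concave prior. We track the probability that two independent draws from the buyer's posterior are more than $r$ apart. On average, a purchase shrinks this probability by no more than the corresponding probability for the noise. After integration in $r$, the latter can be replaced by $e^{-sr}$, its value for exponential noise. These factors multiply, so the levels add.

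For a single observation, the proof gives
$$\mathbb E\operatorname{Var}(X\mid X+Z)\ \ge\ \Big(\frac1{\operatorname{sd}(X)}+\frac1{\operatorname{sd}(Z)}\Big)^{-2}\tag{1}$$
for independent $X,Z$ with log-concave densities. Equality holds when $X$ and $-Z$ are exponential, because the posterior is then a shifted exponential whose rate is the sum of the two rates.

**Remark 2.** Theorem 1 is false for general noise. Suppose that the noise is $0$ with probability $1/2$ and is $N(0,2v)$ otherwise. Buy $m$ copies of a query. Output a value that occurs twice if there is one, and the first answer otherwise. The error is $m2^{1-m}v$, which is below $v/m^2$ for large $m$.

**2. Characterizing the prices.**

**Theorem 2.** *Let $P:(0,\infty)\to[0,\infty)$ be continuous, and let $\Pi(\mathbf q,v)=P(\lambda(\mathbf q)/\sqrt v)$. The following are equivalent:*

1. *$\Pi$ is strongly arbitrage free under every log-concave mechanism;*
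2. *$\Pi$ is strongly arbitrage free under every log-concave mechanism in which each answer has finite privacy losses;*
3. *$P$ is nondecreasing and subadditive.*

Every pricing function covered by [1, Theorem 2] has the form $P(\lambda(\mathbf q)/\sqrt v)$ with $P$ continuous.

**3. Reading the condition from the utility function.**

**Theorem 3 (Main Theorem).** *Let the mechanism be log-concave, let every $\mu_i$ be subadditive, and let $c\ge3/2$. Suppose that:*

1. *the privacy losses are $\epsilon_i=f_i(\theta)$ for a parameter $\theta>0$, where each $f_i$ is nonnegative, continuous, nondecreasing and subadditive;*
2. *the variance is $v=\lambda^2(\mathbf q)\,G(\theta)$, where $G$ is positive and twice differentiable;*
3. *$G(\theta)\to\infty$ as $\theta\to0^+$;*
4. *$G'<0$;*
5. *$GG''\le c\,(G')^2$.*

*Then the cost-based price $\Pi$ has the following properties.*

*(a) If $c=3/2$, it is strongly arbitrage free.*

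*(b) In general, if a strategy makes at most $m$ purchases, has cost at most $C$, and has error at most $v$ for $\mathbf q$, then*
$$\Pi(\mathbf q,v)\le\lceil m^{2c-3}\rceil\,C .$$

**Theorem 4.** *For every $c>3/2$ there is a log-concave $[\theta,\dots,\theta]$-PDP mechanism with the five properties of Theorem 3 for which the following holds when $\mu_i(\epsilon)=\epsilon$. For all $m\ge2$ and $0<\kappa<m^{2c-3}$, there are a query $(\mathbf q,v)$ and a nonadaptive strategy that makes $m$ purchases, has error at most $v$, and pays less than $\Pi(\mathbf q,v)/\kappa$.*

**Remark 3 (Comparison with [1]).** The hypotheses of [1, Theorem 2] imply properties 1–5 with $c=2$, and its conclusion excludes linear attacks for any noise. For log-concave noise, Theorem 3(b) adds a guarantee against all buyers under those same hypotheses: $m$ purchases save at most a factor of $m$. By Theorem 4, this factor is optimal. In particular, the conditions of [1] allow unbounded savings, and $3/2$ is the largest constant that allows none.

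### 3.2 Partial Arbitrage Freeness

Bounded privacy budgets restrict the levels on sale. For this case, [1, Theorems 3 and 4] give sufficient conditions against linear attacks, treating subadditive and superadditive compensations separately. Against arbitrary buyers we obtain one exact condition on the total price.

**Theorem 5.** *Let the levels on sale form an interval $I$, and let $P:I\to[0,\infty)$ be continuous. Statements 1 and 2 of Theorem 2 are each equivalent to the following: $P$ is nondecreasing, and*
$$P(s)\le P(s_1)+P(s_2)\quad\text{whenever }s,s_1,s_2\in I\text{ and }s\le s_1+s_2.\tag{2}$$

**Remark 4.** The individual compensation functions need not be subadditive. For example, on $I=[s_L,s_U]$ every nondecreasing $P$ with $P(s_U)\le2P(s_L)$ satisfies (2).

### 3.3 Finite Databases

A genuine histogram is bounded and integral, and a nonlinear buyer can use both facts. She can guess $n/2$ for a count at no cost, with squared error at most $n^2/4$. She can also remove uniform noise of variance below $1/12$ from a count by rounding. So Theorem 1 needs a correction for very large and for very small variances.

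**Theorem 6.** *Let $\lambda=\Delta$ and let the mechanism be log-concave. Suppose that on every database $D\in[d]^n$, the levels bought by a strategy sum to at most $B$. Then*
$$\max_{D}\ \mathbb E_D\big(T-\langle\mathbf q,\mathbf x\rangle\big)^2\ \ge\ (\Delta\mathbf q)^2\left[\Big(B+\frac{\sqrt{12}}{n+1}\Big)^{-2}-\frac16\right].$$
*In particular, if $P$ is nondecreasing and satisfies (2), a buyer who always pays less than $\Pi(\mathbf q,v)$ has, on some database, mean squared error at least*
$$v\Big(1+\frac{\sqrt{12v}}{(n+1)\Delta\mathbf q}\Big)^{-2}-\frac{(\Delta\mathbf q)^2}{6}.$$

**Example 2.** Take a counting query with $n=10^5$ and $v=100$. Under such prices, every strategy that pays less than the posted price has mean squared error above $99.7$ on some database.

## 4 Strongly Arbitrage-Free Trading Protocols

### 4.1 Uniform Privacy Losses

The UniformTrading protocol of [1] uses the Laplace mechanism with $\epsilon_i=\theta$ and subadditive compensations. Here $\lambda=\Delta$ and $G(\theta)=2/\theta^2$, so
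$$GG''=24/\theta^6=\tfrac32(G')^2 .$$

**Corollary 1 (of Theorem 3).** *The prices of UniformTrading are strongly arbitrage free.*

### 4.2 Personalized Privacy Losses

A *pattern* [1] is a vector $\rho\in[0,1]^n$ with largest entry $1$. It prescribes the losses $\epsilon_i=\rho_i\theta$. In [1], patterns are implemented by the Sample mechanism [5], and a search is needed to find one that passes the arbitrage test. The Sample mechanism has data-dependent noise, so our theorems do not apply to it. We use the stretching mechanism of Alaggan et al. [7] instead.

**Perturbation:** Let $x^\rho_l$ be the sum of $\rho_i$ over the owners with value $l$. Release $\langle\mathbf q,\mathbf x^\rho\rangle$ plus Laplace noise of scale $\Delta\mathbf q/\theta$. Owner $i$ changes the noiseless answer by at most $\rho_i\Delta\mathbf q$, so her privacy loss is $\rho_i\theta$. Again $G(\theta)=2/\theta^2$.

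**Corollary 2 (of Theorem 3).** *For every pattern $\rho$ and all subadditive compensations, the price*
$$\Pi(\mathbf q,v)=\sum_i\mu_i\big(\rho_i\,\Delta\mathbf q\,\sqrt{2/v}\big)$$
*is strongly arbitrage free for queries on the weighted histogram.*

**Remark 5.** The quantity sold here is a weighted answer. The mean of the Sample mechanism is also a weighted answer, with weights $(e^{\rho_i\theta}-1)/(e^\theta-1)\le\rho_i$, and its variance is at least as large. Since Corollary 2 allows every pattern, the broker can take $\rho$ proportional to the owners' privacy bounds and exhaust all of them together.

## 5 Related Work

Arbitrage-free query pricing was formalized by Koutris et al. [8] and extended to general and randomized queries by Lin and Kifer [9]. Seminorm-based prices for noisy linear queries, and their composition with subadditive functions, are due to Li et al. [2]. The closest work is that of Zheng et al. [1]. The form of Theorem 3 is theirs, as is the step from a differential inequality to a concave inverse function.

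Chen et al. [3] allowed nonlinear unbiased combinations of a fixed bundle. For Gaussian noise, they showed that arbitrage freeness is equivalent to monotonicity and subadditivity in $1/v$. Theorem 2 is the counterpart for the whole log-concave class, where $1/\sqrt v$ takes the place of $1/v$. More recently, Wu et al. [4] studied revenue maximization for Bayesian buyers who purchase bundles of experiments, and unified the known conditions for deterministic queries and Gaussian models through Blackwell dominance. A buyer in our model need not reproduce the distribution of the expensive answer; matching its error is enough.

For Laplace noise alone, Corollary 1 is closely related to the composition of privacy losses and the optimality of the Laplace mechanism [10, 11]. Theorem 1 uses no privacy property of the noise.

Our proof borrows two classical ideas. Bounding squared error through the overlap of shifted distributions goes back to Ziv and Zakai [12]. The single-crossing comparison with an exponential tail is standard in reliability theory [13]. We apply the overlap to two independent copies, which makes it exact for skewed densities, and use its positive definiteness to handle adaptivity.

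Kagan et al. [14] study inequalities for Pitman estimators in the opposite direction, showing that pooling samples gains at least a certain amount of precision. Other lower bounds under log-concavity appear in [15, 16]. Inequality (1) is similar in spirit to the reverse entropy power inequality studied by Ball et al. [17]. We are not aware of an earlier proof of (1) or of Theorem 1.

## 6 Conclusion

Under log-concave noise, the prices that resist every buyer are governed by the inverse standard deviation. In the utility criterion of [1], this changes the constant from $2$ to $3/2$, which is optimal. Our necessary conditions concern the class of log-concave mechanisms as a whole, and a particular mechanism may admit more prices. We have not determined the exact set for Laplace noise, and data-dependent noise remains untreated.

## Appendix A: Missing Proofs

We use the following standard facts [18]. Log-concave densities have finite variance. Products and convolutions preserve log-concavity. The tail function of a log-concave density is log-concave. We also use Khinchine's representation: a nonincreasing density on $(0,\infty)$ is a mixture of uniform densities on intervals $[0,V]$.

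### A.1 Lemmas

We treat two cases together. In the *continuous case*, $\nu$ is Lebesgue measure on $\mathbb R$. In the *discrete case*, which is needed only for Theorem 6, $\nu$ is counting measure on $\mathbb Z$ and shifts $r$ are integers. A density on $\mathbb Z$ is called log-concave if it is the restriction of a log-concave function on $\mathbb R$. Noise densities are always densities on $\mathbb R$.

For $\nu$-densities $p,\tilde p$ and $r>0$, define
$$K_r(p,\tilde p)=\iint\min\{p(x)\tilde p(x'-r),\ p(x-r)\tilde p(x')\}\,d\nu(x)\,d\nu(x'),$$
and write $K_r(p)=K_r(p,p)$. For a noise density $g$, let $S_g(r)=\Pr(|Z-Z'|>r)$, where $Z,Z'$ are independent with density $g$.

**Lemma 1.** *Let $X,X'$ be independent with a log-concave $\nu$-density $p$. Then*
$$K_r(p)=\Pr(|X-X'|>r)+\tfrac12\Pr(|X-X'|=r).$$
*Consequently, $K_r(p)$ lies in $[0,1]$, is nonincreasing in $r$, and satisfies*
$$\int_{r>0}rK_r(p)\,d\nu(r)=\operatorname{Var}X .$$

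*Proof.* Let $x\ge x'$. The points $x-r$ and $x'$ lie in $[x'-r,x]$ and have the same sum as its endpoints. Log-concavity gives
$$p(x)p(x'-r)\le p(x-r)p(x').$$
So the region $x>x'$ contributes $\Pr(X-X'>r)$ to $K_r(p)$, and the diagonal contributes $\Pr(X-X'=r)$. By symmetry, the region $x<x'$ contributes as much as the region $x>x'$. This proves the formula.

The integral equals $\frac12\mathbb E(X-X')^2=\operatorname{Var}X$. This follows from $\int_0^kr\,dr=k^2/2$ in the continuous case, and from $\sum_{0<r<k}r+k/2=k^2/2$ in the discrete case. ∎

**Lemma 2 (One Observation).** *Let $X$ have $\nu$-density $p$, and let $Z$ be independent of $X$ with log-concave density $g$. Let $p_Y$ be the posterior density of $X$ given $Y=X+Z$. Then*
$$\mathbb E\,K_r(p_Y)\ge K_r(p)\,S_g(r).$$

*Proof.* For $a,b,a',b'\ge0$,
$$\min\{ab',ba'\}=\int_0^\infty b\,\mathbf 1\{a>tb\}\cdot b'\,\mathbf 1\{a'>tb'\}\,dt .$$
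Put $\phi_p(t)=\int p(x-r)\,\mathbf 1\{p(x)>t\,p(x-r)\}\,d\nu(x)$. By Tonelli's theorem, $K_r(p,\tilde p)=\int_0^\infty\phi_p\phi_{\tilde p}\,dt$. Hence, for all densities $p,\tilde p$,
$$2K_r(p,\tilde p)\le K_r(p)+K_r(\tilde p).$$
If $Y'$ is an independent copy of $Y$, it follows that $\mathbb EK_r(p_Y)\ge\mathbb EK_r(p_Y,p_{Y'})$.

The posterior $p_y(x)$ is $p(x)g(y-x)$ divided by the density of $Y$ at $y$. These denominators cancel when we average over $Y$ and $Y'$. Thus $\mathbb EK_r(p_Y,p_{Y'})$ is the integral over $x,x',y,y'$ of $\min\{A_1B_1,A_2B_2\}$, where
$$\begin{aligned}A_1&=p(x)\,p(x'-r),&B_1&=g(y-x)\,g(y'-x'+r),\\A_2&=p(x-r)\,p(x'),&B_2&=g(y-x+r)\,g(y'-x').\end{aligned}$$
The integrand is at least $\min\{A_1,A_2\}\min\{B_1,B_2\}$.

For fixed $x,x'$, substitute $z=y-x+r$ and $z'=y'-x'+r$. The continuous case of Lemma 1 gives $\iint\min\{B_1,B_2\}\,dy\,dy'=S_g(r)$. The remaining integral over $x,x'$ is $K_r(p)$. ∎

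Next we define a rate $\gamma(s)$, with $\gamma(0)=0$. In the continuous case, $\gamma(s)=s$. In the discrete case, for $0<s<\sqrt6$, let $\gamma(s)>0$ solve
$$\sum_{r\ge1}re^{-\gamma(s)r}=\frac1{4\sinh^2(\gamma(s)/2)}=\frac1{s^2}-\frac16.\tag{3}$$
Differentiating $\sinh(\gamma/2)=\frac s2(1-s^2/6)^{-1/2}$ gives
$$\gamma'(s)=\frac1{(1-s^2/6)\sqrt{1+s^2/12}}=\Big(1-\frac{s^2}4+\frac{s^6}{432}\Big)^{-1/2},$$
which increases on $(0,\sqrt6)$. In both cases, $\gamma$ is therefore increasing and convex. Since $\gamma(0)=0$, it is superadditive on its domain.

**Lemma 3 (Comparison with an Exponential).** *Let $g$ be a log-concave density with standard deviation at least $1/s$, where $s>0$ is in the domain of $\gamma$. For every bounded nonincreasing $h\ge0$,*
$$\int_{r>0}r\,h(r)\,S_g(r)\,d\nu(r)\ \ge\ \int_{r>0}r\,h(r)\,e^{-\gamma(s)r}\,d\nu(r).$$

*Proof.* First let $h=1$. In the continuous case, the claim is $\operatorname{Var}Z\ge1/s^2$.

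In the discrete case, note that $Z-Z'$ is symmetric and log-concave. So $|Z-Z'|$ is a mixture of uniform variables on $[0,V]$. Then $S_g(r)=\mathbb E(1-r/V)_+$ and $\operatorname{Var}Z=\mathbb EV^2/6$. On $[0,\infty)$, the function $w\mapsto\sum_{r\ge1}r(w-r)_+$ is the piecewise linear interpolation of the convex function $(w^3-w)/6$ at the integers. It is therefore at least $(w^3-w)/6$, and
$$\sum_{r\ge1}rS_g(r)\ge\frac{\mathbb EV^2-1}6\ge\frac1{s^2}-\frac16 .$$
By (3), this is the claim for $h=1$.

Now let $h$ be general, and put $\delta(r)=S_g(r)-e^{-\gamma(s)r}$. The function $S_g(r)=2\Pr(Z-Z'>r)$ is log-concave on $[0,\infty)$, with $S_g(0)=1$. Hence $J=\{r\ge0:\delta(r)\ge0\}$ is an interval containing $0$.

Let $\kappa\ge0$ be the supremum of $h$ outside $J$, or $0$ if there are no such points. Since $h$ is nonincreasing, $(h-\kappa)\delta\ge0$ everywhere. Therefore
$$\int_{r>0} rh\delta\,d\nu\ge\kappa\int_{r>0} r\delta\,d\nu\ge0 .\qquad∎$$

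**Lemma 4 (Adaptive Observations).** *Let $X$ have a log-concave $\nu$-density $p_0$. An observer with an independent random seed receives $Y_j=a_jX+b_j+Z_j$ for $j=1,2,\dots$ until she stops. The seed and the earlier observations determine whether step $j$ occurs, the numbers $a_j,b_j$ and $s_j>0$, and a log-concave density $g_j$. Given this information and $X$, the noise $Z_j$ has density $g_j$.*

*Suppose that $|a_j|\le s_j\operatorname{sd}(g_j)$ and $\sum_js_j\le B$ almost surely, where $B$ is in the domain of $\gamma$. Then every estimator $T$ satisfies*
$$\mathbb E(T-X)^2\ge\int_{r>0}rK_r(p_0)\,e^{-\gamma(B)r}\,d\nu(r).$$

*Proof.* Let $\mathcal F_k$ be the observer's information after step $k$, including her seed. After she stops, keep $\mathcal F_k$ constant and put $s_k=0$.

The posterior $p_k$ given $\mathcal F_k$ is proportional to $p_0(x)\prod_jg_j(Y_j-a_jx-b_j)$, where the product runs over the observations received so far. So $p_k$ is log-concave. Define
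$$\beta_k=\gamma(B)-\sum_{j\le k}\gamma(s_j),\qquad M_k=\int_{r>0}rK_r(p_k)\,e^{-\beta_kr}\,d\nu(r).$$
Superadditivity of $\gamma$ gives $\beta_k\ge0$. By Lemma 1, $0\le M_k\le\operatorname{Var}(X\mid\mathcal F_k)$. Note that $\beta_k$ is $\mathcal F_{k-1}$-measurable.

We claim that $\mathbb E[M_k\mid\mathcal F_{k-1}]\ge M_{k-1}$. If the observer has stopped or $a_k=0$, this holds because $p_k=p_{k-1}$ and $\beta_k\le\beta_{k-1}$.

Otherwise, observing $Y_k$ is equivalent to observing $X+Z_k/a_k$. The density $g$ of $Z_k/a_k$ is log-concave, with standard deviation at least $1/s_k$. Apply Lemma 2, and then Lemma 3 with $h(r)=K_r(p_{k-1})e^{-\beta_kr}$, which is bounded and nonincreasing by Lemma 1:
$$\begin{aligned}\mathbb E[M_k\mid\mathcal F_{k-1}]&\ge\int_{r>0}rK_r(p_{k-1})\,e^{-\beta_kr}S_g(r)\,d\nu(r)\\&\ge\int_{r>0}rK_r(p_{k-1})\,e^{-(\beta_k+\gamma(s_k))r}\,d\nu(r)=M_{k-1}.\end{aligned}$$

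Thus $\mathbb E\operatorname{Var}(X\mid\mathcal F_k)\ge M_0$ for all $k$. By $L^2$ martingale convergence, the same holds for $\mathcal F_\infty=\sigma(\bigcup_k\mathcal F_k)$. Since $T$ is $\mathcal F_\infty$-measurable,
$$\mathbb E(T-X)^2\ge\mathbb E\operatorname{Var}(X\mid\mathcal F_\infty)\ge M_0 .\qquad∎$$

The last lemma supplies the attacks. It uses the sample minimum, the classical estimator of an exponential location.

**Lemma 5.** *For $1\le j\le m$, let $Y_j=y+\tau_j(\xi_j-1)+N_j$. Here $\tau_j>0$, the $\xi_j$ are independent standard exponential variables, and the $N_j$ are square integrable. Put $\tau=(\sum_j1/\tau_j)^{-1}$ and $T=\min_j(Y_j+\tau_j)-\tau$. Then, for every $y$,*
$$\big(\mathbb E(T-y)^2\big)^{1/2}\le\tau+\Big(\sum_j\mathbb EN_j^2\Big)^{1/2}.$$

*Proof.* The variable $\min_j\tau_j\xi_j$ is exponential, with mean and standard deviation $\tau$. The error $T-y$ differs from $\min_j\tau_j\xi_j-\tau$ by at most $\max_j|N_j|$. Apply the triangle inequality in $L^2$. ∎

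### A.2 Proofs of the Theorems

Below, $\xi$ is a standard exponential variable and $L$ is an independent centered Laplace variable of variance $1$.

**Proof (Theorem 1).** By the Hahn–Banach theorem, there is a vector $\mathbf w$ with
$$\langle\mathbf q,\mathbf w\rangle=\lambda(\mathbf q),\qquad|\langle\mathbf q',\mathbf w\rangle|\le\lambda(\mathbf q')\quad\text{for all }\mathbf q'.$$
The line $\mathbf x^0+\mathbb R\mathbf w$ lies in $\mathcal X$. Let $\mathbf x=\mathbf x^0+X\mathbf w$, where $X$ has a log-concave density $p_0$ on $\mathbb R$ with standard deviation $\sigma$.

The answer to $(\mathbf q_j,v_j)$ has the form required by Lemma 4, with $a_j=\langle\mathbf q_j,\mathbf w\rangle$ and $b_j=\langle\mathbf q_j,\mathbf x^0\rangle$. Indeed, $|a_j|\le\lambda(\mathbf q_j)=s_j\sqrt{v_j}$.

Let $\widehat X=(T-\langle\mathbf q,\mathbf x^0\rangle)/\lambda(\mathbf q)$. Lemmas 4, 1 and 3 give
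$$\mathbb E(\widehat X-X)^2\ge\int_0^\infty rS_{p_0}(r)e^{-Br}\,dr\ge\int_0^\infty re^{-(B+1/\sigma)r}\,dr=\Big(B+\frac1\sigma\Big)^{-2}.$$
The same calculation for the single observation $X+Z$ proves (1).

The worst-case error is at least the average error, so it is at least $\lambda^2(\mathbf q)(B+1/\sigma)^{-2}$. Letting $\sigma\to\infty$ proves the bound.

For equality, buy $\mathbf q$ at levels $s_1,\dots,s_m$ and apply Lemma 5 with $\tau_j=\lambda(\mathbf q)/s_j$ and $N_j=0$. ∎

**Proof (Theorems 2 and 5).** For $I=(0,\infty)$ and nondecreasing $P$, condition (2) is subadditivity. So it suffices to prove Theorem 5. Statement 1 clearly implies statement 2.

*The condition implies statement 1.* We first show that, for $s,s_1,\dots,s_m\in I$,
$$s\le\sum_js_j\quad\Longrightarrow\quad P(s)\le\sum_jP(s_j).\tag{4}$$
For $m=1$, this is monotonicity. Let $m\ge2$. If $s\le s_1+s_2$, use (2) and $P\ge0$. Otherwise $s_1+s_2$ lies between $s_1$ and $s$, so it belongs to $I$. Merge these two levels using (2), and apply induction.

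Now let $(\mathbf q,v)$ have level $s\in I$, and consider a strategy of cost at most $C<P(s)$. If $s=\min I$, the strategy cannot afford any query, and we set $B=0$. Otherwise, continuity gives $B\in I$ with $B<s$ and $P(B)>C$. By (4), the purchased levels then sum to less than $B$.

In both cases, Theorem 1 shows that the error is at least $\lambda^2(\mathbf q)/B^2>\lambda^2(\mathbf q)/s^2=v$.

*Statement 2 implies the condition.* For $0<\eta<1$, consider the mechanism with noise
$$\sqrt v\,\Big(\sqrt{1-\eta^2}\,(\xi-1)+\eta L\Big).$$
It is log-concave, and its Laplace component makes every privacy loss finite.

Fix $\mathbf q$ with $\lambda(\mathbf q)=1$. Let $s,s_1,\dots,s_m\in I$ satisfy $s<\sum_js_j$, and buy $\mathbf q$ at levels $s_1,\dots,s_m$. Lemma 5 gives an estimator whose root mean squared error is at most
$$\Big(\sum_js_j\Big)^{-1}+\eta\Big(\sum_js_j^{-2}\Big)^{1/2}.$$
For small $\eta$, this is below $1/s$. So statement 2 forces $P(s)\le\sum_jP(s_j)$.

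The case $m=1$ gives monotonicity. The case $m=2$ gives (2) when $s<s_1+s_2$. If $s=s_1+s_2$, approach $s$ from below through $(s_1,s)\subseteq I$ and use continuity. ∎

**Proof (Theorem 3).** Put $\alpha=2c-2\ge1$ and $F=G^{1-c}$. Properties 3 and 4 give $F(0^+)=0$ and $F'>0$. Property 5 gives
$$F''=(c-1)\,G^{-c-1}\big(c\,(G')^2-GG''\big)\ge0.\tag{5}$$
So $F$ is an increasing convex bijection of $(0,\infty)$. Its inverse is increasing and concave and tends to $0$ at $0$. Hence $F^{-1}$ is subadditive.

By property 2, a query answered with parameter $\theta$ has level $s=G(\theta)^{-1/2}$, so $F(\theta)=s^\alpha$. The cost-based price is therefore
$$P(s)=H(s^\alpha),\qquad H=\sum_i\mu_i\circ f_i\circ F^{-1}.$$
The function $H$ is continuous, nondecreasing and subadditive, because sums and compositions preserve these three properties taken together. If $c=3/2$, then $P=H$, and (a) follows from Theorem 2.

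For (b), let $k=\lceil m^{\alpha-1}\rceil$. On any run with at least one purchase, Hölder's inequality gives $(\sum_js_j)^\alpha\le k\sum_js_j^\alpha$. Hence
$$P\Big(\sum_js_j\Big)\le k\sum_jH(s_j^\alpha)\le kC .$$
Suppose that the target level $s$ has $P(s)>kC$. Choose $0<B<s$ with $P(B)>kC$. The purchased levels then sum to less than $B$. By Theorem 1, the error exceeds $v$, a contradiction. ∎

**Proof (Theorem 4).** Let $\lambda=\Delta$ and $\alpha=2c-2>1$. Relate the privacy parameter to the level by
$$\theta(s)=\sqrt2\,s+s^\alpha .$$
Answer a query of level $s$ with noise
$$\Delta\mathbf q\,\Big(\tau(s)(\xi-1)+\frac{\sqrt2}{\theta(s)}L\Big),\qquad\tau(s)=\Big(\frac1{s^2}-\frac2{\theta(s)^2}\Big)^{1/2}>0 .$$
This noise is centered and log-concave, with variance $(\Delta\mathbf q)^2/s^2$. Its Laplace component has scale $\Delta\mathbf q/\theta$, so the mechanism satisfies $[\theta,\dots,\theta]$-PDP.

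Properties 1–4 hold with $f_i(\theta)=\theta$ and $G(\theta(s))=s^{-2}$. The function $G^{1-c}$ is the inverse of the increasing concave function $w\mapsto\sqrt2\,w^{1/\alpha}+w$, so it is convex. The identity in (5) then gives property 5.

The price of level $s$ is $n\theta(s)$. Take $\Delta\mathbf q=1$ and buy $m$ copies at level $s$. Since $\tau(s)\le1/s$, Lemma 5 gives error at most $1/s_*^2$, where
$$\frac1{s_*}=\frac1{ms}+\frac{\sqrt{2m}}{\theta(s)} .$$
As $s\to\infty$, we have $s_*/s\to m$, because $\alpha>1$. The ratio of the price of $(\mathbf q,1/s_*^2)$ to the payment is
$$\frac{\theta(s_*)}{m\,\theta(s)}\longrightarrow m^{\alpha-1}=m^{2c-3}.$$
For large $s$, it exceeds $\kappa$. ∎

**Proof (Theorem 6).** Put $s_0=\sqrt{12}/(n+1)$. The first bound is trivial if $\Delta\mathbf q=0$ or $B+s_0\ge\sqrt6$, so assume neither holds.

Choose $l,l'$ with $q_l-q_{l'}=\Delta\mathbf q$. Let $X$ have the uniform density $p_0$ on $\{0,\dots,n\}$. Give the first $X$ owners the value $l$ and the others the value $l'$. The exact answer to any query $\mathbf q'$ is then
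$$nq'_{l'}+(q'_l-q'_{l'})X,\qquad\text{with }|q'_l-q'_{l'}|\le\Delta\mathbf q'.$$
So the discrete case of Lemma 4 applies to $\widehat X=(T-nq_{l'})/\Delta\mathbf q$.

Directly from the definition,
$$K_r(p_0)=\Big(1-\frac r{n+1}\Big)_+^2 .$$
This equals $S_g(r)$ for the uniform density $g$ on $[0,n+1]$, whose standard deviation is $1/s_0$. Lemma 4, Lemma 3, superadditivity of $\gamma$ and (3) give
$$\mathbb E(\widehat X-X)^2\ge\sum_{r\ge1}re^{-(\gamma(B)+\gamma(s_0))r}\ge\sum_{r\ge1}re^{-\gamma(B+s_0)r}=\frac1{(B+s_0)^2}-\frac16 .$$
Multiply by $(\Delta\mathbf q)^2$ and bound the average over databases by the maximum. This proves the first claim.

For the second claim, (4) shows that a buyer who pays less than $\Pi(\mathbf q,v)$ buys levels with sum less than $\Delta\mathbf q/\sqrt v$. Apply the first claim with $B=\Delta\mathbf q/\sqrt v$. ∎
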